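\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Multi-Player Bandits without a Shared Clock --\\ Every Persistent Algorithm with Inexact Timers Has Zero Throughput}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-player bandits in which players arrive at a constant rate, have no common clock or common names for the arms, and keep trying until they get a pull without a collision. We prove that every algorithm of this kind collapses if its timers are slightly inexact: almost surely, the total reward in $T$ rounds is $o(T)$. This holds for any number of arms and any positive arrival rate, and a timing error of order $d^{\xi}$ in a wait of length $d$ is enough, for any $\xi>0$. With a global clock, constant regret is known to be possible. In the language of random access, the result answers Kelly's 1985 question on acknowledgement-based protocols for all protocols with inexact timers, with zero throughput as the conclusion. The best published result at arbitrarily small arrival rates concerns backoff protocols on one channel and rules out positive recurrence. Protocols that time very long waits exactly are not covered.
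\end{abstract}

\section{Introduction}

In a multi-player bandit problem, several players choose among the same $K$ arms, and players who choose the same arm collide and earn nothing. The model comes from radio networks, where the arms are channels and the players are devices with no way to coordinate. When the set of players is fixed, the lack of coordination is now known to cost little. In a network, however, devices keep arriving and leaving.

Rosenski, Shamir and Szlak \cite{RSS} gave an algorithm for a changing population, Dynamic Musical Chairs (DMC). It has regret $\tilde O(\sqrt{xT})$ when there are $x$ arrivals and departures. It restarts in epochs aligned by a shared clock, and it assumes that there are always fewer players than arms. Its authors asked whether the dynamic problem can be solved without epochs.

We look at the regime of a network in steady operation, about which this bound says nothing. Players arrive at a constant rate $\lambda$, and each stays at least until she is served, meaning that she gets one pull without a collision. The number of players is then an outcome of the algorithm. If $\lambda$ is tiny and $K$ is large, almost every player is initially served at her first attempt, so one might expect some clock-free algorithm to work. We show the following.
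\begin{itemize}
\item If players do not give up and their timers have any polynomial amount of jitter, then in all but $o(T)$ of the first $T$ rounds there is a collision on every arm (Theorem~\ref{thm:main}). The algorithm may use arbitrary memory and randomness.
\item The conclusion is unaffected by what players do after being served, and by the presence of other players, even centrally controlled ones. An arbitrarily thin stream of unsynchronized players drives everybody's reward rate to zero.
\item Allowing players to give up does not restore sublinear regret (Corollary~\ref{cor:regret}).
\end{itemize}

Section~\ref{sec:setting} defines the model. Section~\ref{sec:main} states the theorem and the lemmas behind it. Section~\ref{sec:compare} applies it to known algorithms, and Section~\ref{sec:discussion} lists what remains open. The remaining proofs are in Appendix~\ref{app}.

\subsection*{Related Work}

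For a fixed population, Boursier and Perchet \cite{BP} matched centralized stochastic regret by signalling through collisions. Adversarial rewards were treated in \cite{ALK,BLPS}, and Gan \cite{Gan} recently obtained square-root regret without collision information. Changing populations appear in \cite{AM,RSS,BP}, always with at most as many players as arms. See \cite{survey} for a survey.

With one arm, our model is the acknowledgement-based random access model. Kelly \cite{Kelly} asked whether any protocol in it is stable at some positive arrival rate. Kelly and MacPhee \cite{KM} showed that protocols which retry too often have only finitely many successes; our Lemma~\ref{lem:frequent} is their argument. Aldous \cite{Aldous} proved that binary exponential backoff has zero throughput, and conjectured that every backoff protocol is unstable. Goldberg, Jerrum, Kannan and Paterson \cite{GJKP} proved that every acknowledgement-based protocol is unstable for $\lambda\ge0.531$.

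The closest work is that of Goldberg and Lapinskas \cite{GL1,GL2}, who proved Aldous's conjecture: no backoff process is positive recurrent. This leaves open whether throughput can be positive, and they state Kelly's question as an open problem. The idea of bounding the waiting players from below by a Poisson process is central to their work. We use it too, with a different proof based on Harris's inequality. Our descent on a noise parameter and our comparison with a symmetric majority chain are, to our knowledge, new in this problem.

With a global clock, Goldberg, MacKenzie, Paterson and Srinivasan \cite{GMPS} achieve constant expected delay for every $\lambda<1/e$. Cai et al.\ \cite{Cai} study the value of a global clock when the number of players is finite.

\section{Setting}\label{sec:setting}

There are $K\ge1$ arms with rewards in $[0,1]$ and largest mean $\mu_*>0$. In each round $s=1,2,\dots$, an independent Poisson($\lambda$) number of players arrive. In each later round a player either pulls an arm or idles. If she is alone on her arm, she receives its reward. If she collides, she learns only that she collided, and if she idles she learns nothing. She is \emph{waiting} until her first pull without a collision. After that she may leave or behave arbitrarily.

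The players run independent copies of one randomized algorithm, which does not depend on $T$. A player may know her own age, but not the global round number. She names the arms through her own uniformly random permutation, which is no restriction when $K=1$.

The feedback of a waiting player is determined by her own actions. We can therefore sample in advance her \emph{schedule}, the pulls she would make if all of them collided. It consists of waits $w_1,w_2,\dots\ge1$ and of arms. Her $i$-th pull is at age $b_i=w_1+\dots+w_i$, that is, in round $s+b_i$; we set $b_0=0$. Schedules are i.i.d., and given the timing of a schedule, the arm of any one pull is uniform. A player is \emph{persistent} if her schedule is infinite, and $\pi$ denotes the probability of this event.

Before each wait the algorithm chooses a law for it. The choice may depend on the player's entire history, including her earlier waits and her private random choices.

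\begin{defn}\label{def:jitter}
An algorithm has \emph{jitter} if there are constants $\Gamma,\xi>0$ such that the law $q_i$ of each wait $w_i$, given the history before it, has a finite mean $d_i$ and satisfies
\[
\sum_{y\in\mathbb Z}|q_i(y+1)-q_i(y)|\le\Gamma d_i^{-\xi}.
\]
\end{defn}
For a unimodal law, the left side is twice the largest probability. Since $\Gamma$ is arbitrary, waits of bounded length may be exact. Section~\ref{sec:compare} shows that every algorithm has jitter when it runs on a clock that occasionally slips.

To define regret, suppose that $\lambda<1$ and that served players leave. A scheduler that queues the players for the best arm earns $\lambda\mu_*T-O(1)$ in expectation. The regret is $\lambda\mu_*T$ minus the expected total reward in the first $T$ rounds.

\section{Main Result and Analysis}\label{sec:main}

\subsection{The Collapse Theorem}

\begin{theorem}\label{thm:main}
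Let $K\ge1$ and $\lambda>0$, and consider any algorithm with jitter and with $\pi>0$. Almost surely, in all but $o(T)$ of the first $T$ rounds, every arm is pulled by at least two waiting players. In particular, the total reward is $o(T)$. This holds whatever the served players do, and in the presence of any additional players following any strategies.
\end{theorem}

\begin{corollary}\label{cor:regret}
For $0<\lambda<1$, every algorithm with jitter has regret $\Omega(T)$. If $\pi>0$, its regret is $(1-o(1))\lambda\mu_*T$.
\end{corollary}

The proof adds artificial noise that blocks arms at random. Heavy noise makes collision-free pulls rare. When they are rare, many players stay for a long time, and their late pulls act as a fixed amount of extra noise. We show that this amount can be removed from the artificial noise without ending the collapse. After finitely many such steps no artificial noise is left. We may assume $\lambda\le1$, since surplus arrivals can be treated as additional players.

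\subsection{Descent on the Noise}

A \emph{slot} is a pair $(t,k)$ of a round and an arm. A \emph{system} consists of players with schedules and a set of \emph{blocked} slots. A slot is \emph{open} if it is unblocked and at most one player pulls it, and \emph{closed} otherwise. Each player follows her schedule, and leaves at her first pull of an open slot. A round is open if one of its slots is open.

\begin{lemma}\label{lem:mono}
Let $\mathcal S'$ be a system whose players are among those of $\mathcal S$, and whose blocked slots are closed in $\mathcal S$. Then every slot closed in $\mathcal S'$ is closed in $\mathcal S$. Also, every closed slot of the system with all arrivals and no blocked slots is pulled by at least two waiting players in the actual game.
\end{lemma}

\emph{Noise $u\ge0$} blocks each slot independently with probability $1-e^{-u}$. For an interval $I$ of rounds, let $F^u(I)$ be the set of open rounds of $I$ in the system with noise $u$ and only the players who arrive in $I$. Put
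\[
f_u(t)=\Pr\bigl(t\in F^u([1,t])\bigr),\qquad f(u)=\lim_{t\to\infty}f_u(t).
\]
By Lemma~\ref{lem:mono} and translation invariance, $f_u(t)$ is nonincreasing in $t$. Our aim is to show $f(0)=0$.

Let $a_i=d_1+\dots+d_i$ and $N(R)=|\{i:a_i\le R\}|\le R$. Since $a_i$ is known before $w_i$ is drawn, $\E b_{N(R)}=\E\sum_i d_i\one\{a_i\le R\}\le R$. Hence
\begin{equation}\label{eq:wald}
\Pr(b_{N(R)}\ge y)\le R/y.
\end{equation}
Let $L(R)$ be the largest integer with $\Pr(N(R)\ge L(R)\mid\text{persistent})\ge\frac12$. It is nondecreasing and tends to infinity. Fix the exponents
\[
\kappa=\lceil2/\xi\rceil,\qquad A=9\kappa+1,\qquad\Lambda=A(\kappa+1)+1,\qquad Q=8\Lambda(\Lambda+3).
\]
Throughout, $R$ is an integer. We divide algorithms into three types.
\begin{itemize}
\item \emph{Type I (frequent pulls):} $L(R^Q)>L(R)^2$ for all large $R$.
\item \emph{Type II (long silences):} not of Type I, and for some $p>0$ and infinitely many $R$,
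\begin{equation}\label{eq:silence}
\Pr\bigl(\text{persistent and }N(R)=N(R^A)\bigr)\ge10p.
\end{equation}
\item \emph{Type III:} all others. Here the probability in \eqref{eq:silence} tends to zero, and we set $p=\pi/10$.
\end{itemize}
Write $\psi(g)=(1+g)e^{-g}$ for the probability that a Poisson($g$) variable is at most one. For Types II and III, define
\[
\gamma=\frac{\lambda p}{8K},\qquad\delta=\frac{\gamma}{4K},\qquad\Delta=-\ln\psi(\gamma)>0.
\]
The theorem follows from two lemmas.

\begin{lemma}\label{lem:frequent}
For an algorithm of Type I, $f(0)=0$.
\end{lemma}

\begin{lemma}\label{lem:step}
For an algorithm of Type II or III and any $u\ge0$, if $f(u+\Delta)<\delta$ then $f(u)=0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For Types II and III, we have $f(j\Delta)\le Ke^{-j\Delta}<\delta$ for a large integer $j$. Applying Lemma~\ref{lem:step} $j$ times gives $f(0)=0$. For Type I this is Lemma~\ref{lem:frequent}.

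Fix $m$. If a round $t\ge m$ is open in the system with all arrivals and no noise, then $t\in F^0((t-m,t])$. These events form a stationary $m$-dependent sequence, each with probability $f_0(m)$. By the strong law, the upper density of the open rounds is almost surely at most $f_0(m)$. Let $m\to\infty$ and apply the second part of Lemma~\ref{lem:mono}.
\end{proof}

\subsection{Analysis of One Step of the Descent}

Lemma~\ref{lem:step} has four ingredients. Call a pair of integers $(n,R)$ \emph{admissible} if $n\le R$ and $\Pr(b_n\le R^2)\ge p$, where the event requires the $n$-th pull to exist. For such a pair, set
\[
M=R^8,\qquad\alpha=\exp(-M/n^5),\qquad\beta=\exp(-M/n^4).
\]
The first ingredient compares two rare events in a block of $M$ rounds. A block is much more likely to jam by accident than to escape a jam when the noise is sufficient.

\begin{lemma}\label{lem:block}
Suppose $f(v)<\delta$. For every admissible pair with $n$ large enough:
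\begin{enumerate}
\item[(a)] $\Pr\bigl(|F^u([1,M])|\le M/n^3\bigr)\ge\alpha$ for all $u\ge0$;
\item[(b)] $\Pr\bigl(|F^v([1,M])|>M/n^3\bigr)\le\beta$.
\end{enumerate}
\end{lemma}

The second ingredient picks out the late pulls that will act as noise. This is the only place where the inequality in Definition~\ref{def:jitter} is used.

\begin{lemma}\label{lem:mark}
Let $\ell\ge6\Gamma$ be an integer, and let $\iota$ be the first index with $d_\iota\ge\ell^\kappa$. Let $\mathcal E\subseteq\{\iota<\infty\}$ be an event determined by the history before $w_\iota$ is drawn. Using extra randomness, we can \emph{mark} a player with probability at least $\Pr(\mathcal E)/2$, and only on $\mathcal E$, so that the following holds. A marked player carries an interval $J=[b,b+\ell)$, where $\ell$ divides $b$ and $b\ge b_{\iota-1}+\ell$. Given that she is marked, and given $\iota,b_1,\dots,b_{\iota-1}$ and $J$, the age and arm of her $\iota$-th pull are uniform on $J\times[K]$.
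\end{lemma}

We call this pull the \emph{marked pull} and $\ell$ its \emph{width}. For a fixed set $S$ of rounds, consider the players whose marked pull is scheduled at $(t,k)$ and whose earlier pulls all avoid $S$. Their expected number is
\begin{equation}\label{eq:g}
g(t;S)=\frac\lambda K\,\E\left[\one\{\text{marked}\}\,\frac{|\{s\in t-J:\ s\ge1,\ s+b_i\notin S\text{ for all }1\le i<\iota\}|}{|J|}\right].
\end{equation}
Let \emph{block} $j$ be the interval $I_j=((j-1)M,jM]$. The third ingredient turns marked pulls into independent noise.

\begin{lemma}\label{lem:feed}
Suppose each player has at most one marked pull, of width at least $M$. The system with all arrivals and noise $u$ can be coupled with random sets $F_j\subseteq I_j$ such that $F_j$ contains all open rounds of $I_j$, and the following holds. Call block $j$ \emph{fed} if $g(t;F_1\cup\dots\cup F_{j-1})\ge\gamma$ for all $t\in I_j$. Given $F_1,\dots,F_{j-1}$, the set $F_j$ has the law of $F^{u+\Delta}(I_j)$ if block $j$ is fed, and the law of $F^u(I_j)$ otherwise.
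\end{lemma}

Jammed blocks thus feed later blocks. The delays involved can have an arbitrary distribution, so we cannot estimate directly how long a jam takes to spread or to end. The last ingredient uses symmetry to avoid both questions.

\begin{lemma}\label{lem:majority}
Let $\nu$ be a distribution on $\{1,\dots,D\}$, let $q\ge2$ be an integer, and let $0<\beta\le\alpha/q$. Let $Y_1,Y_2,\dots\in\{0,1\}$ be adapted to a filtration, and set $Y_j=1$ for $j\le0$. Suppose that, given the past, $Y_j=0$ always has probability at least $\alpha$, and $Y_j=1$ has probability at most $\beta$ whenever $\sum_d\nu(d)Y_{j-d}\le\frac12$. Then $\limsup_j\Pr(Y_j=1)\le1/q$.
\end{lemma}

\section{Comparison to Known Algorithms}\label{sec:compare}

\paragraph{Any algorithm on an imperfect clock.}
Take an arbitrary distribution on infinite schedules, with waits measured in ticks of the player's clock. Suppose the clock fails to tick in each round independently with probability $\eta\in(0,1)$. Include the planned schedule in the history. A wait of $j$ ticks then has a negative binomial law. This law is unimodal, with mean $j/(1-\eta)$ and largest probability $O_\eta(j^{-1/2})$. So Definition~\ref{def:jitter} holds with $\xi=1/2$. It also holds if each planned wait $w$ is lengthened by a uniform element of $\{0,\dots,\lceil w^\xi\rceil\}$, for any $\xi\in(0,1]$. Under either perturbation, \emph{every} acknowledgement-based protocol has zero throughput at every arrival rate. For general protocols, the published instability result requires $\lambda\ge0.531$ \cite{GJKP}.

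\paragraph{Randomized backoff on a perfect clock.}
Many algorithms supply their own jitter. In a backoff protocol every wait is geometric, so $\Gamma=2$ and $\xi=1$ work. Theorem~\ref{thm:main} then says that the backlog is $(\lambda-o(1))T$ almost surely, which implies the main theorem of \cite{GL2}. Pulling once, uniformly, in each of a nondecreasing sequence of windows gives $\Gamma=4$ and $\xi=1$. Spreading the pulls over more arms does not help in either case.

\paragraph{Algorithms with a shared clock.}
For $K=1$ and $\lambda<1/e$, the protocol of \cite{GMPS} has constant expected delay, and hence constant regret in our sense. Corollary~\ref{cor:regret} shows that replacing the global clock by imperfect local ones changes the best regret from $O(1)$ to $\Theta(T)$. There is no conflict with the guarantee of DMC, which assumes a shared clock and a bounded population. Our result shows that, under steady arrivals, players with jitter and no shared clock cannot keep the population bounded without abandoning a positive fraction of it.

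\section{Discussion}\label{sec:discussion}

We have shown that persistent, unsynchronized players with inexact timers eventually lose almost all of the available reward, however light the load and however many arms there are.

The result has three limits. First, it does not settle Kelly's question exactly as posed, since that question allows arbitrarily long waits to be timed to the round. Without jitter, sparse sets of open rounds may line up from one block to the next, and our argument does not control this. Second, for $K\ge2$ we use private names for the arms, so that all arms receive comparable traffic. Algorithms that use commonly named arms at very different rates are not covered, nor are those that know the time modulo a fixed period. Third, the theorem is asymptotic for a fixed algorithm. It gives no explicit time to collapse, and it does not apply to algorithms tuned to a known horizon.

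\appendix
\section{Proofs}\label{app}

The players, with their arrival rounds, schedules and marks, form a Poisson process. We use three standard facts.
\begin{itemize}
\item \emph{Chernoff.} A Poisson($\mu$) variable is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
\item \emph{Harris and Strassen} \cite{Harris,Strassen}. Let $X$ be a finite vector of independent integer variables. Increasing events of $X$ are positively correlated. Consequently, $X$ conditioned on an increasing event can be coupled with an unconditioned copy $X'$ so that $X'\le X$ in every coordinate.
\item \emph{Finner} \cite{Finner}. Let $\phi_1,\dots,\phi_N$ be nonnegative functions of independent variables, where each variable enters at most $n$ of the functions. Then $\E\prod_i\phi_i\le\prod_i(\E\phi_i^n)^{1/n}$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:mono}}

A player makes a scheduled pull exactly when all her earlier scheduled slots are closed. Suppose the claim holds before round $t$. Then everyone who pulls in round $t$ in $\mathcal S'$ also does so in $\mathcal S$, and the claim holds in round $t$. The same induction applies to the actual game: a player whose earlier slots are all closed has collided in each of them, so she is still waiting and following her schedule. \qed

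\subsection{Proofs of Lemma~\ref{lem:frequent} and Lemma~\ref{lem:block}(a)}

Let $h(y)=\E|\{i\ge1:b_i\le y\}|$, and let $r$ be the least integer with $h(r)>0$. No pull is scheduled in rounds $1,\dots,r$. For $t>r$, the number of pulls scheduled at $(t,k)$ is Poisson with mean $\lambda h(t-1)/K\ge\lambda h(r)/K$. If all these numbers are at least two for $r<t\le M$, then nobody leaves and all these rounds are closed. By Harris's inequality, for every $M$ and $u$,
\begin{equation}\label{eq:cheap}
\Pr\bigl(F^u([1,M])\subseteq[1,r]\bigr)\ge\prod_{t=r+1}^M\Bigl(1-\psi\bigl(\tfrac{\lambda h(t-1)}K\bigr)\Bigr)^K\ge\exp\Bigl(-C\sum_{t=r+1}^M\psi\bigl(\tfrac{\lambda h(t-1)}K\bigr)\Bigr).
\end{equation}
Here $C$ depends only on $\lambda$, $K$ and the algorithm, since the factors are bounded away from zero.

For Lemma~\ref{lem:block}(a), admissibility gives $h(R^2)\ge pn$. So the last sum is at most $R^2+M\psi(8\gamma n)$. For large $n$ this is at most $M/(Cn^5)$, and $r\le M/n^3$.

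For Lemma~\ref{lem:frequent}, take $R_0$ large, with $L(R_0)\ge2$. Then $L(R_0^{Q^j})\ge2^{2^j}$ for all $j$, so $L(R)\ge(\ln R)^2$ for all large $R$. By \eqref{eq:wald}, $h(R^2)\ge(\pi/2-1/R)L(R)$. Thus $h(t)=\Omega((\ln t)^2)$, and the sum in \eqref{eq:cheap} stays bounded as $M\to\infty$. So with positive probability, the players arriving after round $s$ close all rounds after $s+r$ on their own. These events are shifts of one event of an i.i.d.\ sequence, so by the ergodic theorem one of them occurs almost surely. By Lemma~\ref{lem:mono}, only finitely many rounds are open, and $f(0)=0$. \qed

\subsection{Proof of Lemma~\ref{lem:block}(b)}

Fix $m$ with $f_v(m)<\delta$, and let $n\ge\max\{2m,Km/\gamma\}$. Write $F=F^v([1,M])$, and consider rounds $t\in(R^2,M]$. Let $G_t$ be the event $t\in F^v((t-m,t])$. It has probability less than $\delta$, and $t\in F$ implies $G_t$.

Call a scheduled pull \emph{counted} if its player has $b_n\le R^2$, it is one of her first $n$ pulls, and its age is at least $m$. The number of counted pulls at $(t,k)$ is Poisson with mean at least $\lambda p(n-m)/K\ge4\gamma n$. Call the slot \emph{thin} if this number is at most $2\gamma n$, which has probability at most $e^{-\gamma n/2}$. Let $\Theta$ be the number of thin slots.

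Group the players by their sets of counted pulls. The group sizes are independent, and each affects at most $n$ slots. Finner's inequality gives
\begin{equation}\label{eq:thin}
\E e^{\gamma\Theta/4}\le\bigl(1+e^{-\gamma n/4}\bigr)^{KM/n}\le\exp\bigl(KMe^{-\gamma n/4}\bigr).
\end{equation}

Call round $t$ \emph{weak} if, for some $k$, at most $Km$ of the players with a counted pull at $(t,k)$ are still present after round $t-m$. At most $K$ players leave per round, so every open round is weak. Let $V$ be the number of weak rounds. A weak round with no thin slot contains at least $\gamma n$ counted pulls of players who have left. At most $K|F|$ players leave, each with at most $n$ counted pulls. Therefore
\begin{equation}\label{eq:weak}
V\le\Theta+K|F|/\gamma.
\end{equation}

Whether $t$ is weak is determined by the arrivals (with their schedules) and the noise up to round $t-m$. The event $G_t$ depends only on those in $(t-m,t]$, and $\E e^{\one\{G_t\}}\le e^{2\delta}$. Put $X_t=\one\{t\text{ weak}\}(\one\{G_t\}-2\delta)$. Successive conditioning gives $\E\exp(\sum X_t)\le1$ when the sum runs over one residue class modulo $m$. By convexity, $\E\exp(\frac1m\sum_tX_t)\le1$ for the full sum. So, except with probability $e^{-z/m}$,
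\[
|F|\le R^2+2\delta V+z.
\]
Substituting \eqref{eq:weak} and using $2\delta K/\gamma=\frac12$ and $4\delta\le1$, we obtain $|F|\le2R^2+\Theta+2z$.

Take $z=M/(4n^3)$, which is at least $2R^2$. By \eqref{eq:thin},
\[
\Pr(|F|>M/n^3)\le e^{-z/m}+\exp\bigl(KMe^{-\gamma n/4}-\gamma z/4\bigr).
\]
For large $n$ each term is at most $\beta^2$, and $2\beta^2\le\beta$. \qed

\subsection{Proof of Lemma~\ref{lem:mark}}

Condition on a history in $\mathcal E$, and let $q$ be the conditional law of $b_\iota$. Both $\sum_y|q(y+1)-q(y)|$ and $\max_yq(y)$ are at most $\Gamma/\ell^2$. Partition the integers into intervals $J=[b,b+\ell)$ with $\ell\mid b$. Set $q_J=\min_{y\in J}q(y)$ if $b\ge b_{\iota-1}+\ell$, and $q_J=0$ otherwise. Taking minima loses mass at most $\Gamma/\ell$, and dropping the early intervals loses at most $2\Gamma/\ell$. Hence $\sum_J\ell q_J\ge\frac12$.

When $b_\iota\in J$, mark the player with probability $q_J/q(b_\iota)$. Given the mark and $J$, the age is uniform on $J$. The marking does not involve her permutation of the arms, so the arm is uniform and independent of the age. \qed

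\subsection{Proof of Lemma~\ref{lem:feed}}

\paragraph{One block.}
Let $\omega$ be the players arriving in a block $I$, let $Z$ be a fixed set of blocked slots, and let $F$ be the resulting set of open rounds of $I$. We claim that $\omega$ can be coupled with a process $\omega'$ of the same law, \emph{independent of $F$}, so that every player of $\omega'$ with no scheduled pull in $F$ belongs to $\omega$.

Fix $S\subseteq I$. Split $\omega$ into the players $\omega_1$ who have a scheduled pull in $S$, and the others $\omega_0$. These are independent Poisson processes. Consider the modified system in which all slots in the rounds $I\setminus S$ are also blocked. By induction on rounds, $F=S$ if and only if, in the modified system,
\begin{enumerate}
\item[(i)] every round of $S$ is open, and
\item[(ii)] every slot in the rounds $I\setminus S$ lies in $Z$ or is pulled at least twice.
\end{enumerate}
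In the modified system, the players of $\omega_0$ do not leave during $I$ and have no effect on the pulls of $\omega_1$. Given $\omega_1$, condition (i) is therefore decided, and (ii) is an increasing event of $\omega_0$. It depends only on the number of players with each pattern of pulls in $I$.

By Harris and Strassen, given $\omega_1$ and $F=S$, these numbers can be coupled to be at least an unconditioned copy. Select that many players of each pattern from $\omega_0$, uniformly at random, and add a fresh copy of $\omega_1$. The result $\omega'$ has the law of $\omega$ for every $S$ and $Z$, which proves the claim.

\paragraph{All blocks.}
We construct $F_j$ and $\omega'_j$ in order, with the following invariant. Given $F_1,\dots,F_{j-1}$, the players of $\omega'_1,\dots,\omega'_{j-1}$ whose marked pull comes after block $j-1$ form a Poisson process with its original intensity.

Take those whose marked pull is in $I_j$ and whose earlier pulls avoid $S=F_1\cup\dots\cup F_{j-1}$. Widths are at least $M$, so any player with a marked pull in $I_j$ has her arrival and all earlier pulls before $I_j$. The players taken are therefore actual players, by the claim, and they have not left, since $S$ contains all earlier open rounds. Their numbers at the slots $(t,k)$ of $I_j$ are conditionally independent Poisson variables with means $g(t;S)$.

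Let $Z_j$ consist of the slots of $I_j$ blocked by the noise $u$. If block $j$ is fed, thin these Poisson variables to mean exactly $\gamma$, and add to $Z_j$ every slot where at least two players remain. Each slot then stays outside $Z_j$ independently with probability $e^{-u}\psi(\gamma)=e^{-u-\Delta}$.

Let $F_j$ be the set of open rounds of $I_j$ in the system with blocked set $Z_j$ and the players arriving in $I_j$. It has the stated conditional law. All slots of $Z_j$ are closed in the full system, so $F_j$ contains all open rounds of $I_j$ by Lemma~\ref{lem:mono}.

Finally, obtain $\omega'_j$ from the claim. It is independent of $F_j$, of $Z_j$ and of everything before. We have not inspected any player of $\omega'_1,\dots,\omega'_{j-1}$ whose marked pull comes after block $j$, so the invariant is preserved. \qed

\subsection{Proof of Lemma~\ref{lem:majority}}

Define colours $c_j\in\{1,\dots,q\}$, with $c_j=1$ for $j\le0$, as follows. If some colour has $\nu$-weight more than $\frac12$ among $c_{j-1},\dots,c_{j-D}$, then with probability $1-\alpha$ let $c_j$ be that colour. In all other cases choose $c_j$ uniformly. The last $D$ colours form a finite, irreducible and aperiodic Markov chain. Its rule is invariant under permutations of the colours, so its unique stationary law is too. Hence $\Pr(c_j=1)\to1/q$.

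We couple the two processes step by step so that $Y_j=1$ implies $c_j=1$. Suppose this holds before step $j$. If $\sum_d\nu(d)Y_{j-d}>\frac12$, then colour $1$ has a majority. In that case $c_j=1$ has conditional probability at least $1-\alpha$, and $Y_j=1$ at most $1-\alpha$. Otherwise $c_j=1$ has conditional probability at least $\alpha/q$, and $Y_j=1$ at most $\beta\le\alpha/q$. In both cases the coupling extends. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

For each type we choose a sequence of admissible pairs with $n\to\infty$, together with markings, and apply Lemma~\ref{lem:feed}. Call block $j$ \emph{jammed} if $|F_j|\le M/n^3$. By Lemma~\ref{lem:block} with $v=u+\Delta$, given the past, every block is jammed with probability at least $\alpha$, and a fed block is jammed with probability at least $1-\beta$. Every round is open with probability at least $f(u)$, so for every $j$,
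\begin{equation}\label{eq:goal}
f(u)\le\E|F_j|/M\le n^{-3}+\Pr(\text{block $j$ is not jammed}).
\end{equation}
It suffices to make the right side arbitrarily small.

\subsubsection{Type II}

Take a large $R$ satisfying \eqref{eq:silence}, and let $n$ be an integer median of $N(R)$ conditional on the event there. For a persistent player $N(R)\to\infty$, so $n\to\infty$ along these $R$. By \eqref{eq:wald}, $\Pr(b_n\le R^2)\ge5p-1/R\ge p$, and the pair is admissible.

Use width $\ell=2M$. On the event in \eqref{eq:silence} we have $\iota=N(R)+1$, because $R<\ell^\kappa\le R^A-R$. So
\[
\mathcal E=\{\iota\le n+1,\ b_{\iota-1}\le R^2\}
\]
has probability at least $5p-1/R\ge4p$. Lemma~\ref{lem:mark} marks a player with probability at least $2p$. Keep only finitely many intervals $J$, so that this probability is still at least $p$. Define the \emph{lag} of $J=[b,b+2M)$ to be $d=b/M+1$, and let $\nu$ be the law of the lag of a marked player.

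For every $t\in I_j$, the interval $t-J$ contains all of block $j-d$. Suppose that block exists and is jammed. For all but $R^2$ of its arrival rounds $s$, the earlier pulls $s+b_i$, $i<\iota$, lie in the same block. For at most $n\cdot M/n^3$ of these $s$, one of those pulls lies in $F_{j-d}$. At least $M/2$ arrival rounds remain, so the fraction in \eqref{eq:g} is at least $\frac14$.

Let $Y_j=1$ if block $j$ is not jammed or $j\le0$, and $Y_j=0$ otherwise. If $\sum_d\nu(d)Y_{j-d}\le\frac12$, then for all $t\in I_j$,
\[
g(t;F_1\cup\dots\cup F_{j-1})\ge\frac\lambda K\cdot p\cdot\frac12\cdot\frac14=\gamma,
\]
so block $j$ is fed. Lemma~\ref{lem:majority} applies with $q=\lfloor\alpha/\beta\rfloor$, and \eqref{eq:goal} gives $f(u)\le n^{-3}+1/q$. Both terms tend to zero.

\subsubsection{Type III}

Here we use two markings. A narrow one starts a jam, and a wide one makes it last. Take a large $R$ with $L(R^Q)\le L(R)^2$, and let $n=L(R)$. By \eqref{eq:wald}, $\Pr(b_n\le R^2)\ge\pi/2-1/R\ge p$, so the pair is admissible. Put
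\[
\ell_1=M,\qquad\ell_2=M^{\Lambda+3},\qquad W_i=\ell_i^\Lambda\le R^Q\quad(i=1,2).
\]

\paragraph{The markings.}
Fix $\ell=\ell_i$ and let $U=\ell^{\kappa+1}$, so that $U^A=W_i/\ell$. With probability at least $\pi/2-o(1)$, a player is persistent, has $N(R^Q)\le n^2$, and has $N(U)<N(U^A)$. The index $e=N(U)+1$ then satisfies $U<a_e\le U^A$ and $e\le n^2\le\ell$. So one of $d_1,\dots,d_e$ exceeds $\ell^\kappa$. Hence
\[
\mathcal E=\{\iota\le n^2,\ a_\iota\le U^A\}
\]
has probability at least $\pi/2-o(1)$. Apply Lemma~\ref{lem:mark}, and keep only the intervals $J\subseteq[0,W_i)$. By \eqref{eq:wald} this loses probability at most $1/\ell$, leaving at least $\pi/4-o(1)\ge2p$. Each player tosses a fair coin to choose between $i=1$ and $i=2$. Each kind of mark then has probability at least $p$.

\paragraph{When a block is fed.}
Suppose that $W_i$ rounds precede block $j$, and that every interval of $\ell_i$ rounds among the last $W_i$ of them contains at most $\ell_i/(2n^2)$ points of $S=F_1\cup\dots\cup F_{j-1}$. Fix $t\in I_j$ and a mark of kind $i$. As $s$ ranges over $t-J$, each of the fewer than $n^2$ earlier pulls ranges over one such interval. So the fraction in \eqref{eq:g} is at least $\frac12$, and $g(t;S)\ge\lambda p/(2K)\ge\gamma$.

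Put $D_i=W_i/M$ and $B=\ell_2/M=M^{\Lambda+2}$. For $n\ge8$, block $j$ is therefore fed in each of the following situations.
\begin{enumerate}
\item[(1)] The preceding $D_1$ blocks are all jammed.
\item[(2)] Among the preceding $D_2$ blocks, any $B+1$ consecutive ones include at most $B/(4n^2)$ that are not jammed.
\end{enumerate}
In each case we require these preceding blocks to exist.

\paragraph{A jam starts.}
Let $H=\lceil\exp(M^{\Lambda+1})\rceil$, and divide the first $H$ blocks into groups of $D_2$ consecutive blocks. We have $\alpha\ge e^{-M}$ and $\beta\le e^{-R^4}$, while $D_2$ is polynomial in $R$. By (1), given the past, all blocks of a group are jammed with probability at least
\[
\alpha^{D_1}(1-D_2\beta)\ge\tfrac12\exp(-M^\Lambda).
\]
There are $\lfloor H/D_2\rfloor$ groups, so with probability $1-o(1)$ one of them is entirely jammed.

\paragraph{The jam lasts.}
Call a block a \emph{failure} if it is fed and not jammed. Any $y$ given blocks are all failures with probability at most $\beta^y$. So $B+1$ given consecutive blocks include more than $B/(4n^2)$ failures with probability at most
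\[
2^{B+1}\beta^{B/(4n^2)}\le2^{B+1}e^{-BR^2/4}\le e^{-B}.
\]
Since $He^{-B}\to0$, with probability $1-o(1)$ this happens nowhere among the first $H$ blocks.

Suppose both of these likely events occur. By (2) and induction, every block after the entirely jammed group is fed, up to and including block $H+1$. So block $H+1$ is jammed with probability $1-o(1)$, and \eqref{eq:goal} gives $f(u)=0$. \qed

\subsection{Proof of Corollary~\ref{cor:regret}}

If $\pi>0$, apply Theorem~\ref{thm:main} and bounded convergence. Suppose $\pi=0$. If players never pull, there is no reward. Otherwise choose $r$ with $\Pr(b_1=r)>0$, and $n$ such that a schedule has at most $n$ pulls with probability at least $\frac12$.

First pulls are always made. Each slot after round $r$ independently receives a first pull of age $r$ with probability $c=1-\exp(-\lambda\Pr(b_1=r)/K)>0$. From the viewpoint of a given player, the others form a Poisson process with the original intensity. So a player arriving after round $r$ collides on all her pulls with probability at least $c^n/2$. The expected total reward is then at most $\lambda\mu_*(1-c^n/2)T+O(1)$. \qed

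\end{document}
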